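\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{problem}{Problem}
\newtheorem{fact}{Fact}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\B}{\mathbb B}
\newcommand{\tO}{\widetilde O}
\newcommand{\eps}{\varepsilon}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\ip}[1]{\langle #1\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Reg}{Reg}
\DeclareMathOperator{\Cost}{Cost}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\re}{Re}

\title{Optimal Regret for Convex Optimization\\ by Stochastic Quantum Comparisons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A learner must minimize an unknown Lipschitz convex function on the unit ball of $\R^n$. In each of $T$ rounds it receives a noisy comparison of two points, which may be queried in superposition, and it pays their suboptimality. We show that the minimax regret is $\min\{T,\sqrt{nT},n^2\}$ up to polylogarithmic factors, for every horizon $T$. The same holds with noisy function values, that is, for quantum stochastic convex bandits. The algorithms also find an $\eps$-optimal point with $\tO(\min\{n/\eps^2,n^2/\eps\})$ noisy queries. The two main tools are a quantum procedure that samples a Gaussian vector whose covariance approximates a Hessian, and a lower bound method that controls the Cayley operator of an acceptance probability by the regret of the learner.
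\end{abstract}

\section{Introduction}

In many optimization problems the only feedback is a preference between two candidates. For exact comparisons, Tao, Zhang, Wang, Zhang and Li~\cite{tao} showed that the gradient direction of a smooth function on $\R^n$ can be estimated to accuracy $\eps$ with $\Theta(n\log(1/\eps))$ classical queries or $O(\log(n/\eps))$ quantum queries. Exact comparisons have also been used to find stationary points~\cite{wang} and to accelerate smooth convex optimization~\cite{richtarik}. Ref.~\cite{tao} asks what happens when the comparisons are stochastic, and how estimation procedures can be turned into better optimization algorithms. This paper takes up both questions for convex optimization with quantum queries.

Let $\B$ be the Euclidean unit ball and $f\colon\B\to\R$. In the Bradley--Terry model, a comparison reports that $x$ has a larger value than $y$ with probability $\rho=1/(1+e^{f(y)-f(x)})$. The \emph{stochastic quantum comparison oracle} rotates an answer qubit accordingly:
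\begin{equation}\label{eq:oracle}
O_f\ket{x}\ket{y}\ket0=\ket{x}\ket{y}\bigl(\sqrt{1-\rho}\,\ket0+\sqrt\rho\,\ket1\bigr).
\end{equation}
We also treat the \emph{stochastic quantum evaluation oracle}. It takes one point $x$, assumes $|f|\le2$, and uses $\rho=\frac12+\frac18f(x)$. Both are probability oracles in the sense of~\cite{gaw}.

The usual measure of performance under noisy feedback is regret. With comparisons the problem is known as a continuous dueling bandit~\cite{yue,kumagai}, and with values as a stochastic convex bandit. A classical learner with noisy values has regret $\Omega(\min\{T,n\sqrt T\})$~\cite{shamir}, and $\tO(n^{3/2}\sqrt T)$ is achievable for large $T$~\cite{lattimore,fokkema}.

Quantum queries change the dependence on $T$. Wan et al.~\cite{wan} obtained polylogarithmic regret for multi-armed and linear bandits. For convex losses, Li and Zhang~\cite{lizhang} obtained regret $\tO(n^5\log^2T)$, charged to a classical guess announced in each round. To our knowledge, neither the right dependence on $n$ nor the behavior at shorter horizons was known.

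With accurate function values, convex functions can be minimized by quantum gradient methods~\cite{jordan,augustino25}. They can also be minimized by quantum Hamiltonian descent~\cite{leng}, for which~\cite{chakrabarti} proves a bound of $\tO(n^{3/2}/\eps^2)$ queries. Childs~\cite{childs} and Augustino et al.~\cite{augustino26} recently proved that $\widetilde\Omega(n)$ exact queries are necessary at high accuracy. Their arguments count queries, whatever the precision of those queries, and do not go beyond order $n$.

\paragraph{Main results.}
In both problems below, $f\colon\B\to\R$ is convex and $1$-Lipschitz, with minimum value $f^*=f(x^*)$.

\begin{problem}[Regret minimization]\label{prob:regret}
In each of $T$ rounds the learner applies $O_f$ or its inverse, possibly controlled. Between rounds it may perform any operation that does not depend on $f$. Let $(x_t,y_t)$ have the law that a measurement of the query registers would give in round $t$. The goal is to minimize
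\[
\Reg_T=\sum_{t=1}^T\E\bigl[f(x_t)+f(y_t)-2f^*\bigr].
\]
With the evaluation oracle the summand is $\E[f(x_t)-f^*]$.
\end{problem}

\begin{problem}[Convex optimization]\label{prob:opt}
Given $\eps\in(0,1)$, output $x\in\B$ with $f(x)\le f^*+\eps$, with probability at least $2/3$.
\end{problem}

When the query points are classical, as in~\cite{wan}, Problem~\ref{prob:regret} is the usual expected regret. A superposition of points is charged its average loss. We prove the following for both oracles.
\begin{itemize}
\item Regret $\tO(\min\{T,\sqrt{nT},n^2\})$ is achievable (Theorem~\ref{thm:upper}).
\item Every learner has regret $\Omega(\min\{T,\sqrt{nT},n^2\})$ on some $f$, provided that $n$ exceeds an absolute constant (Theorem~\ref{thm:lower}).
\item Problem~\ref{prob:opt} can be solved with $\tO(\min\{n/\eps^2,n^2/\eps\})$ queries (Theorem~\ref{thm:upper}).
\end{itemize}
Table~\ref{tab:main} shows the three regimes. The regret upper bounds also hold for a classical guess announced in each round. For Lipschitz losses on the ball, they therefore reduce the exponent $5$ of~\cite{lizhang} to $2$. Optimality is claimed only for Problem~\ref{prob:regret}.

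\begin{table}[ht]
\caption{Minimax regret with stochastic quantum comparisons or evaluations.}
\label{tab:main}
\centering
\begin{tabular}{cccc}
\hline
 & $T\le n$ & $n\le T\le n^3$ & $T\ge n^3$\\
\hline
Upper bound & $O(T)$ & $\tO(\sqrt{nT})$ (Algorithm~\ref{alg:kick}) & $\tO(n^2)$ (Algorithm~\ref{alg:cut})\\
Lower bound & $\Omega(T)$ & $\Omega(\sqrt{nT})$ & $\Omega(n^2)$\\
\hline
\end{tabular}
\end{table}

\section{Preliminaries}

\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean or operator norm, $\|x\|_\Lambda^2=x^\top\Lambda x$, and $\gamma=N(0,I_n)$. The algorithms have a target accuracy $\eps$, and $L=\lceil C_0\ln(4n/\eps)\rceil$ for a large absolute constant $C_0$. The notation $\tO$ hides powers of $L$, which in regret bounds are powers of $\log(nT)$. A quantity is \emph{negligible} if it is at most $\mathrm{poly}(n/\eps)\,e^{-\Omega(L)}$. Such errors can be summed over all steps of an algorithm.

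\subsection{Log-Concave Distributions}
Linear images of log-concave distributions are log-concave. We use three one-dimensional estimates.

\begin{fact}[{\cite[Section 5]{lv}}]\label{fact:lc}
Let $U$ be a real log-concave random variable with mean $0$ and variance $1$. Then $\Pr[U\ge0]\ge1/e$, the density of $U$ is at most $1$, and $\Pr[|U|>t]\le e^{1-t}$. Consequently $\Pr[U>1/10]\ge1/4$ and $\E e^{|U|/2}\le4$.
\end{fact}

\subsection{Quantum Primitives}
We count rounds and regret, not gates, and we allow registers with state space $L^2(\R^n)$. This is only a convenience. The oracle is Lipschitz in $(x,y)$ in operator norm, so query points can be rounded to a fine grid. After that, a finite-dimensional workspace suffices.

\begin{fact}[Quantum signal processing~\cite{gslw}]\label{fact:qsp}
Let $R$ be a Hermitian unitary and $\ket u$ a unit vector with $a=\ip{u|R|u}\in[-\frac45,\frac45]$. Let $\Theta$ be analytic and $O(1)$ on the disc of radius $9/10$, and real on the real axis. Then $\ket u\mapsto e^{i\Theta(a)}\ket u$ can be implemented to error $\delta$ with $\mathrm{polylog}(1/\delta)$ controlled applications of $R$ and of the reflection about $\ket u$. All other gates act on auxiliary qubits only.
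\end{fact}

\section{Quantum Algorithms}

\begin{theorem}\label{thm:upper}
With either oracle, Problem~\ref{prob:regret} can be solved with regret $\tO(\min\{T,\sqrt{nT},n^2\})$, and Problem~\ref{prob:opt} can be solved with $\tO(\min\{n/\eps^2,n^2/\eps\})$ queries.
\end{theorem}

The algorithms keep a classical reference point $y\in\B$ and a number $\Delta\in[\eps,2]$ with $f(y)-f^*\le\Delta$. An \emph{improvement routine} returns a point $y'\in\B$ with $f(y')\le f(y)$, such that
\[
f(y')\le f(y)-\Delta/6\qquad\text{whenever } f(y)-f^*>\Delta/2.
\]
It may fail with negligible probability. We give two improvement routines, one with regret $\tO(n/\Delta)$ and one with regret $\tO(n^2)$. Both rest on the following subroutines.

\subsection{Phases from Comparisons}
Extend $f$ to $\R^n$ by the perspective construction, which is also used in~\cite{fokkema}:
\[
F(x)=\kappa\bigl(f(x/\kappa)-f(y)\bigr)+3(\kappa-1)+2\Delta,\qquad \kappa=\kappa(x)=\max\{1,\|x\|\}.
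\]
As a function of two independent variables $(x,\kappa)$ with $\kappa\ge\|x\|$, this expression is jointly convex. It is $1$-Lipschitz in $x$, and its slope in $\kappa$ lies in $[0,6]$. Hence $F$ is convex and $7$-Lipschitz. Moreover $F(x)\ge F(x/\kappa)\ge F(x^*)\ge\Delta$. A round that queries $x/\kappa$, or $y$, or both, has regret at most $\min\{4,F(x)\}$.

Put $F_0(x)=F(x)\mathbf 1[\|x\|\le L]$ and $\Gamma=20L$.

\begin{lemma}[Averaged phases]\label{lem:phase}
Let $\omega$ be a random variable with known law, and let $X(u,\omega)\in\R^n$ and $c(u,\omega)\in[-1,1]$ be known functions. Put $V(u)=\E_\omega[c(u,\omega)F_0(X(u,\omega))]$. The map $\ket u\mapsto e^{-iV(u)}\ket u$ can be applied with negligible error in $\tO(1)$ rounds, with regret
\[
\tO\bigl(\E_{u,\omega}\min\{4,F(X(u,\omega))\}\bigr).
\]
Here $u$ has the law of a measurement of the input register.
\end{lemma}

\begin{proof}
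Fix $u,\omega$ and let $d=f(X/\kappa)-f(y)\in[-2,2]$. For comparisons, the Hermitian unitary $O_f^\dagger\sigma_zO_f$ has expectation $-\tanh(d/2)$ in $\ket0$. For evaluations, take the direct sum of this operator at $X/\kappa$ and its negative at $y$; it has expectation $-d/8$ in $\ket+\ket0$.

The number $b=cF_0(X)/\Gamma$ is a known analytic function of that expectation, of modulus at most $1/2$ on the disc in Fact~\ref{fact:qsp}. So $\tO(1)$ queries, all at $X/\kappa$ and $y$, implement
\[
R_\omega=e^{-i\sigma_y\arccos b}\,\sigma_z=\begin{pmatrix}b&\sqrt{1-b^2}\\ \sqrt{1-b^2}&-b\end{pmatrix}
\]
with negligible error.

Let $\ket v$ be the superposition over $\omega$ whose squared amplitudes give the law of $\omega$, tensored with $\ket0$. Let $R$ apply $R_\omega$ controlled on $\omega$. Then $\ip{v|R|v}=V(u)/\Gamma$, and $\Gamma$ applications of Fact~\ref{fact:qsp} give the required phase.

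These steps preserve the law of $u$. Between calls to $R$, the state conditioned on $u$ has the form $\ket v\ket\alpha+R\ket v\ket\beta$. Since $|\ip{v|R|v}|\le1/2$, we have $\|\alpha\|^2+\|\beta\|^2\le2$. Both $\ket v$ and $R\ket v$ give $\omega$ its original law. Therefore, at every query, the law of $\omega$ is at most $(\|\alpha\|+\|\beta\|)^2\le4$ times the original one. This proves the regret bound; the negligible errors are absorbed because $F\ge\Delta$.
\end{proof}

\begin{lemma}[Mean estimation]\label{lem:mean}
Let $\|\mu\|\le2$, and let $X=\mu$ or $X\sim N(\mu,\Lambda^{-1})$ with $\Lambda\succeq nI$. Then $\phi=\E F(X)$ can be estimated within relative error $1/100$, except with negligible probability, in $\tO(1/\Delta)$ rounds and with regret $\tO(1)$.
\end{lemma}

\begin{proof}
We have $\Delta\le\phi\le\Gamma$, and $\E F_0(X)$ differs negligibly from $\phi$. For $s=1/\Gamma,2/\Gamma,4/\Gamma,\ldots$, estimate the angle $s\phi$ within $10^{-3}$ by $O(L)$ Hadamard tests. Each test uses Lemma~\ref{lem:phase} $\lceil s\rceil$ times. Stop when the estimated angle first exceeds $1$. At that point $0.99\le s\phi\le2.01$, which gives the accuracy and both cost bounds.
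\end{proof}

Say that a point $x$ with $\|x\|\le2$ \emph{passes} if this estimate of $F(x)$ is at most $1.8\Delta$. If $x$ passes, then $F(x)\le1.82\Delta$, so $f(x/\kappa)\le f(y)-\Delta/6$. If it does not pass, then $F(x)>\frac74\Delta$. An improvement routine thus only has to find a passing point under the promise
\begin{equation}\label{eq:promise}
F(x^*)\le\tfrac32\Delta.
\end{equation}

\subsection{Descent by Random Kicks}

Let $P=-i\nabla/n$. Let $\mathcal U\ge0$ be a known smooth convex function that vanishes for $\|x\|\le L-1$ and is at least $e^L$ for $\|x\|\ge L$. We take it to be $O(e^L)$-Lipschitz with bounded higher derivatives. It confines the state and requires no queries.

\begin{algorithm}[ht]
\caption{Improvement by Random Kicks}\label{alg:kick}
\DontPrintSemicolon
\For{$L$ independent trials}{
Prepare the positive wave function $\psi$ with position law $N(0,I/n)$\;
Let $\tau=1-t$ decrease from $1$ to $\tau_1=\Delta/L^2$, and evolve by $i\partial_t\psi=n(\frac12\|P\|^2+\mathcal U)\psi$\;
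During this evolution, apply the kick $e^{-iF_0(x)}$ at the times of a Poisson process of rate $n\tau^{-3}$\;
Measure the position $x$; if $x/\kappa(x)$ passes, \Return it\;
}
\Return $y$\;
\end{algorithm}

The algorithm never measures a gradient. The kicks add up coherently in the momentum, and the position is read once, at the end. This is a randomized discretization, in the spirit of~\cite{campbell,even}, of quantum Hamiltonian descent. The energy below is of the type introduced in~\cite{leng}. With Poisson times its drift can be computed exactly, so we need not approximate a continuous trajectory.

\begin{proposition}\label{prop:kick}
Algorithm~\ref{alg:kick} is an improvement routine that uses $\tO(n/\Delta^2)$ rounds and has regret $\tO(n/\Delta)$.
\end{proposition}

\begin{proof}
First consider ideal kicks $e^{-iF}$. Mollifying $F$ changes a kick by an arbitrarily small operator norm. We may therefore assume that $F$ is smooth, with bounded derivatives of all positive orders. All states are then Schwartz functions. Write $\ip{\cdot}$ for expectation in $\psi$, and set
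\[
Y=x-x^*+\tau P,\qquad
\mathcal E=\tfrac12\|Y\psi\|^2+\tau^{-1}\ip{F-F(x^*)}+\tau^2\ip{\mathcal U}.
\]
Initially $\|Y\psi\|^2=1+\|x^*\|^2+\frac14$, and Gaussian tail bounds give $\mathcal E=O(1)$.

Put $J=\re\ip{\nabla F\cdot P}$. Between kicks, the Heisenberg equations give $\dot Y=-\tau\nabla\mathcal U$ and $\frac{d}{dt}\ip F=J$. The terms containing $\nabla\mathcal U\cdot P$ cancel, so
\begin{align*}
\dot{\mathcal E}
&=\tau^{-2}\ip{F-F(x^*)}+\tau^{-1}J-\tau\ip{\nabla\mathcal U\cdot(x-x^*)}-2\tau\ip{\mathcal U}\\
&\le\tau^{-2}\ip{F-F(x^*)}+\tau^{-1}J.
\end{align*}
A kick preserves the position law and replaces $Y$ by $Y-\tau\nabla F/n$. The resulting change of $\mathcal E$, multiplied by the rate $n\tau^{-3}$, is
\[
-\tau^{-2}\ip{\nabla F\cdot(x-x^*)}-\tau^{-1}J+\frac{\ip{\|\nabla F\|^2}}{2n\tau}.
\]
By convexity, the two contributions add up to at most $49/(2n\tau)$. The compensation formula for Poisson processes gives $\E\mathcal E=O(L)$ at all times. Hence
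\begin{equation}\label{eq:energy}
\E\ip{F-F(x^*)}=O(L\tau),\qquad \Pr[\|x\|>L]=O(Le^{-L}/\tau_1^2).
\end{equation}

The expected number of kicks is at most $n/\tau_1^2$, and the number exceeds $Ln/\tau_1^2$ with negligible probability. Replacing one ideal kick by $e^{-iF_0}$ changes the ideal state by at most $2\|\mathbf 1[\|x\|>L]\psi\|$. By~\eqref{eq:energy}, the expected sum of these errors is negligible.

Implement each kick by Lemma~\ref{lem:phase}, with no averaging. Since $F(x^*)\le2\Delta$, the regret of a trial is
\[
\tO\Bigl(1+\int_{\tau_1}^1n\tau^{-3}(L\tau+\Delta)\,d\tau\Bigr)=\tO(n/\Delta).
\]
Finally, \eqref{eq:energy} and Markov's inequality show that the measured point has $F(x)\le F(x^*)+\Delta/4$ with probability at least $1/2$. Under~\eqref{eq:promise}, its projection $x/\kappa(x)$ then passes.
\end{proof}

\subsection{Gradient Estimation and Hessian Sampling}\label{sec:hess}

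For long horizons the learner must adapt its exploration to the shape of $F$. Fix $\|\mu\|\le2$ and $\Lambda\succeq nI$. Let $\bar F(\xi)=F(\mu+\Lambda^{-1/2}\xi)$, and for $\xi\sim\gamma$ define
\[
\phi=\E\bar F(\xi),\qquad g=\E\nabla\bar F(\xi),\qquad H=\E[\nabla\bar F(\xi)\xi^\top].
\]
By Gaussian integration by parts, $H$ is the Hessian at $0$ of the Gaussian smoothing of $\bar F$. Thus $H\succeq0$, and $\tr H\le7\,\E\|\Lambda^{-1/2}\xi\|\le7$. The Hermite components of $\bar F$ of degrees one and two are
\[
\bar F_1(u)=\ip{g,u},\qquad \bar F_2(u)=\tfrac12(u^\top Hu-\tr H).
\]
Call a state \emph{tame} if its position law is at most $2\gamma$ outside a set to which it gives negligible probability.

\begin{lemma}\label{lem:hermite}
Let $j\in\{1,2\}$ and $|\theta|\le1$. On a tame state, $e^{-i\theta\bar F_j}$ can be applied with negligible error in $\tO(1)$ rounds and with regret $\tO(\phi)$.
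\end{lemma}

\begin{proof}
We use the standard interpolation of the Gaussian noise operator. By Bernstein's inequality, a polynomial $r$ of degree at most $L$ satisfies $|r^{(j)}(0)|\le(2L)^j\max_{[-1/2,1/2]}|r|$. By duality, there is a signed measure $\nu$ on $[-\frac12,\frac12]$, of total variation at most $4L^2$, with $\int t^l\,d\nu=\mathbf 1[l=j]$ for $0\le l\le L$. Its higher moments are at most $4L^22^{-L}$ in absolute value.

Since $\E_\xi\bar F(tu+\sqrt{1-t^2}\,\xi)=\sum_lt^l\bar F_l(u)$, the function
\[
V(u)=\int\E_\xi\,\bar F\bigl(tu+\sqrt{1-t^2}\,\xi\bigr)\,d\nu(t)
\]
is negligibly close to $\bar F_j$ in $L^2(\gamma)$. This remains true with $F_0$ in place of $F$. Hence $e^{-i\theta V}$ and $e^{-i\theta\bar F_j}$ differ negligibly on tame states.

Apply $e^{-i\theta V}$ by $4L^2$ uses of Lemma~\ref{lem:phase}, with $\omega=(t,\xi)$. If $u\sim\gamma$, then $tu+\sqrt{1-t^2}\,\xi\sim\gamma$. So the regret on a tame state is $\tO(\phi)$.
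\end{proof}

The next proposition gives a positive semidefinite estimate of $H$ of rank $O(L)$, at essentially the cost of one gradient estimate. A product $H\xi$ with a Gaussian vector would have covariance $H^2$, in which a few large eigenvalues can hide all the others. To get covariance close to $H$, we use $H$ to generate a rotation of phase space.

\begin{proposition}\label{prop:est}
Let $S\le\mathrm{poly}(n/\eps)$ be a positive integer. In $\tO(S)$ rounds and with regret $\tO(S\phi)$, one can compute $\hat g\in\R^n$ and $\hat H\succeq0$ such that for each fixed $z$, except with negligible probability,
\begin{equation}\label{eq:est}
|\ip{\hat g-g,z}|\le\frac{L\|z\|}{S},\qquad
\tr\hat H\ge\frac{\tr H}{20},\qquad
z^\top\hat Hz\le C_1L\Bigl(z^\top Hz+\frac{\|z\|^2}{S}\Bigr).
\end{equation}
Here $C_1$ is an absolute constant.
\end{proposition}

\begin{proof}
We describe ideal procedures in which every phase acts on a tame state. Lemma~\ref{lem:hermite} and a hybrid argument then implement them with negligible error and at the stated cost.

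\emph{Gradient.} This is Jordan's algorithm~\cite{jordan} with a Gaussian window. Prepare the positive wave function with position law $\gamma$, apply $e^{i\bar F_1}$ a total of $S$ times, and measure $-i\nabla/S$. The outcome $\hat g$ has law $N(g,I/(4S^2))$.

\emph{Hessian.} Let $\theta=L^{-2}$ and $J=S/\theta$. For a parameter $\hbar\in(0,1]$, let $u$ be the position operator and $p=-i\hbar\nabla$. Draw independent $u_0,p_0\sim N(0,(1-\hbar/2)I)$. Prepare the coherent state centered at $(u_0,p_0)$, which has variance $\hbar/2$ in every coordinate of $u$ and $p$. Averaged over $(u_0,p_0)$, it is the centered Gaussian state with identity covariance.

Now repeat the following $J$ times: apply $e^{-i\theta\bar F_2(u)}$, then $e^{-i\theta\bar F_2(p)}$. The second phase is the first one conjugated by a Fourier transform. Finally measure $u$, and output
\[
v_\hbar=(u-u_0)/\sqrt s,\qquad s=S\hbar.
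\]

The evolution factorizes in an eigenbasis of $H$. For an eigenvalue $\lambda$, put $a=\theta\hbar\lambda\le7/L^2$. The two phases act as $p\mapsto p-au$ and $u\mapsto u+ap$, so one repetition has matrix
\[
M=\begin{pmatrix}1-a^2&a\\-a&1\end{pmatrix}.
\]
The value of $u^2+p^2-aup$ before the first phase equals that of $u^2+p^2+aup$ after it. The second phase restores the first form. Hence every partial product has squared singular values in $[1-2a,1+2a]$.

The numbers $a$ sum to at most $7/L^2$ over the spectrum. At every step, the law of $u$, and likewise that of $p$, is therefore $N(0,\mathrm{diag}(1+\delta_l))$ with $\sum_l|\delta_l|\le14/L^2$. Its log-density relative to $\gamma$ is at most $\sum_l|\delta_l|(1+u_l^2)$. This is below $\ln2$ unless some $u_l^2>L$, which has negligible probability. Thus all the states are tame.

Let $r$ be the first row of $M^J$. In this eigenbasis, $v_\hbar$ has independent centered Gaussian coordinates with variances
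\[
\sigma^2=\frac{1-\hbar/2}{s}\,\|r-(1,0)\|^2+\frac{\|r\|^2}{2S}.
\]
Note that $Ja=s\lambda$. Since $\|M^J-I\|\le\min\{3,2Ja\}$, we have
\[
\frac1{4S}\le\sigma^2\le6\lambda+\frac1S.
\]
The eigenvalues of $M$ are $e^{\pm i\alpha}$ with $\alpha=2\arcsin(a/2)$, so the second entry of $r$ is $a\sin(J\alpha)/\sin\alpha$. If $s\lambda\in[\frac12,1]$, this entry is at least $\sin\frac12$, and then $\sigma^2\ge\lambda/10$.

Let $v$ be the sum of independent vectors $v_\hbar$, over $\hbar=2^{-j}$ with $0\le j\le\lceil\log_2(14S)\rceil$. Every eigenvalue $\lambda\ge1/(2S)$ has $s\lambda\in[\frac12,1]$ for one of these values. Smaller eigenvalues are covered by $\sigma^2\ge1/(4S)$. Therefore $v\sim N(0,\Sigma)$ with
\[
H/10\preceq\Sigma\preceq O(L)\,(H+I/S).
\]
Let $\hat H$ be the average of $vv^\top$ over $L$ independent samples. By chi-square tail bounds, $\tr\hat H\ge\frac12\tr\Sigma$ and $z^\top\hat Hz\le2z^\top\Sigma z$, except with probability $e^{-\Omega(L)}$.
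\end{proof}

\subsection{Descent by Cuts and Tilts}

Algorithm~\ref{alg:cut} keeps a log-concave density $q$ for the location of the minimizer and a matrix $\Lambda$ that determines how it explores. Let $D=C_2nL^3$ and $\beta=500C_1L^2D$. The constants $C_2$ and $C_3$ are sufficiently large.

\begin{algorithm}[ht]
\caption{Improvement by Cuts and Tilts}\label{alg:cut}
\DontPrintSemicolon
Set $\Lambda=nI$ and $q(x)\propto\mathbf 1[\|x\|\le2]\exp(-\|x\|_\Lambda^2/(2\beta))$\;
\For{$\lceil C_3nL\rceil$ iterations}{
Let $\mu$ be the mean of $q$; if $\mu$ passes, \Return $\mu/\kappa(\mu)$\;
Compute an estimate $\hat\phi$ of $\phi$ by Lemma~\ref{lem:mean}\;
Compute $\hat g,\hat H$ by Proposition~\ref{prop:est} with $S=\lceil200LD/\hat\phi\rceil$\;
Put $b=\hat\phi+\tr\hat H$, and write $z=\Lambda^{1/2}(x-\mu)$\;
\uIf{$\tr\hat H\le\hat\phi/1000$}{
\emph{Cut:} condition $q$ on $\ip{\hat g,z}\le0$\;}
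\uElseIf{$\ip{\hat g,z}$ has standard deviation at least $500b$ under $q$}{
\emph{Cut:} condition $q$ on $\ip{\hat g,z}\le50b$\;}
\Else{
\emph{Tilt:} multiply $q$ by $e^{-\ell}$ and normalize, where $\ell=\frac1{1000b}\bigl(\ip{\hat g,z}+\frac{z^\top\hat Hz}{C_1L^2D}\bigr)$\;
$\Lambda\leftarrow\Lambda^{1/2}(I+\hat H/b)\Lambda^{1/2}$\;}
}
\Return $y$\;
\end{algorithm}

If the curvature is small, the smoothed gradient gives a valid center-of-gravity cut. If it is large, the algorithm narrows its exploration. The danger is that $x^*$ then lies too many standard deviations away for a noisy gradient to be useful. As in the second-order bandit methods of~\cite{lattimore,fokkema}, convexity limits this: large curvature toward $x^*$ forces a steep downward slope toward $x^*$. The linear part of the tilt uses that slope to pay for the quadratic part.

\begin{lemma}\label{lem:convex}
In the notation of Section~\ref{sec:hess}, let $\|x\|\le2$ and $z=\Lambda^{1/2}(x-\mu)$. Suppose that $F(x)\le\frac{13}8\Delta$, $F(\mu)\ge\frac74\Delta$ and $\|z\|\le D$. Then
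\[
\ip{g,z}\le\tr H-\frac\phi{14},\qquad
\ip{g,z}+\frac{z^\top Hz}{LD}\le2\tr H+\phi.
\]
\end{lemma}

\begin{proof}
Let $U=\ip{\nabla\bar F(\xi),z}$. By convexity,
\begin{equation}\label{eq:tangent}
U\le\bar F(z)-\bar F(\xi)+\ip{\nabla\bar F(\xi),\xi}.
\end{equation}
Taking expectations and using $F(x)\le\frac{13}{14}F(\mu)\le\frac{13}{14}\phi$ gives the first inequality.

Replace $\bar F(z)$ in~\eqref{eq:tangent} by the larger value $\bar F(0)$. The right side becomes nonnegative, again by convexity, and its expectation is at most $\tr H$. Thus
\[
\E|U|=2\,\E\max\{U,0\}-\E U\le2\tr H-\ip{g,z}.
\]
Also $|U|\le7\|x-\mu\|\le28$. Splitting according to whether $|\ip{\xi,z}|\le L\|z\|$, we get
\[
z^\top Hz=\E[U\ip{\xi,z}]\le LD\,\E|U|+28De^{-L^2/2}\le LD(\E|U|+\phi).\qedhere
\]
\end{proof}

\begin{proposition}\label{prop:cut}
Algorithm~\ref{alg:cut} is an improvement routine that uses $\tO(n^2/\Delta)$ rounds and has regret $\tO(n^2)$.
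\end{proposition}

\begin{proof}
We always have $\|\mu\|\le2$ and $\Lambda\succeq nI$. One iteration takes $\tO(n/\Delta)$ rounds and has regret $\tO(1+S\phi)=\tO(n)$. This proves the cost bounds.

Assume~\eqref{eq:promise}. Let $r=\Delta/56$, and let $K$ be the cross-polytope with vertices $x^*\pm re_i$. Then $F\le\frac{13}8\Delta$ on $K$, and $\vol K=(2r)^n/n!\ge e^{-O(nL)}$. Except with negligible probability, all mean estimates are accurate and~\eqref{eq:est} holds at all $2n$ vertices in every iteration. We work on this event and suppose that no center passes. We prove by induction that
\begin{equation}\label{eq:invariant}
\|x-\mu\|_\Lambda\le D\qquad\text{for every vertex $x$ of $K$.}
\end{equation}

\emph{Effect of one iteration.} Assume~\eqref{eq:invariant}. At each vertex, \eqref{eq:est} and the choice of $S$ give
\[
|\ip{\hat g-g,z}|\le\frac\phi{100},\qquad \frac{z^\top\hat Hz}{C_1L^2D}\le\frac{z^\top Hz}{LD}+\frac\phi{100}.
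\]
Together with Lemma~\ref{lem:convex} and $\tr H\le20\tr\hat H$, this yields
\begin{equation}\label{eq:valid}
\ip{\hat g,z}\le20\tr\hat H-\frac\phi{14}+\frac\phi{100},\qquad
\ip{\hat g,z}+\frac{z^\top\hat Hz}{C_1L^2D}\le50b.
\end{equation}
The left sides are convex, so~\eqref{eq:valid} holds on all of $K$. In particular, both kinds of cut retain $K$. By Fact~\ref{fact:lc}, a cut removes at least a quarter of the mass. It therefore raises $\ln q$ on $K$ by at least $\ln(4/3)$.

In a tilt, $\ell\le1/20$ on $K$. The linear part of $\ell$ has mean $0$ and standard deviation below $1/2$ under $q$, and the quadratic part is nonnegative. So $\E_qe^{-\ell}\le4$, and a tilt lowers $\ln q$ on $K$ by at most $2$. It also multiplies $\det\Lambda$ by at least $1+\tr\hat H/b\ge1+1/1001$.

\emph{Number of tilts.} Applying~\eqref{eq:invariant} to opposite vertices gives $\Lambda_{ii}\le(D/r)^2$. Hence $\ln\det\Lambda=O(nL)$ by Hadamard's inequality. So if~\eqref{eq:invariant} has held in all iterations so far, there have been $O(nL)$ tilts, and the density after the latest iteration satisfies
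\begin{equation}\label{eq:density}
\ln q\ge\ln(4/3)\cdot(\text{number of cuts})-O(nL)\qquad\text{on }K.
\end{equation}
The initial density satisfies this too.

\emph{From~\eqref{eq:density} to~\eqref{eq:invariant}.} By the choice of $\beta$, the function $-\ln q$ is a quadratic with Hessian $\Lambda/\beta$ on its convex support. If $x_0$ is the mode of $q$, it follows that
\[
\|x-x_0\|_\Lambda^2\le2\beta\ln\bigl(q(x_0)/q(x)\bigr)
\]
on the support. On the set $(x_0+K)/2$, log-concavity gives $q\ge(q(x_0)\min_Kq)^{1/2}$. This set has volume at least $e^{-O(nL)}$ and mass at most $1$, so $\ln q(x_0)\le O(nL)$. By Jensen's inequality,
\[
\ln q(\mu)\ge\E_q\ln q\ge-\ln\vol(2\B)\ge-O(n).
\]
Every vertex $x$ therefore satisfies $\|x-\mu\|_\Lambda^2=O(\beta nL)=O(nL^3D)$. This is at most $D^2$ when $C_2$ is large. Both the base case and the induction step follow.

Finally, $\min_Kq\le1/\vol K$, so~\eqref{eq:density} allows only $O(nL)$ cuts. Thus only $O(nL)$ iterations are possible without a passing center. For large $C_3$, some center passes.
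\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Start with $y=0$ and $\Delta=2$. Three successive calls to an improvement routine give $f(y)-f^*\le\Delta/2$, after which we halve $\Delta$. Stop when $\Delta\le\eps$. With Algorithm~\ref{alg:kick}, this takes $\tO(n/\eps^2)$ rounds and has regret $\tO(n/\eps)$. With Algorithm~\ref{alg:cut}, it takes $\tO(n^2/\eps)$ rounds and has regret $\tO(n^2)$. This proves the claim about Problem~\ref{prob:opt}.

For Problem~\ref{prob:regret}, run this procedure until it ends or the horizon is reached. Query only $y$ in any remaining rounds, which adds regret at most $2T\eps$. If $n<T\le n^3$, use Algorithm~\ref{alg:kick} with $\eps=\sqrt{n/T}$. If $T>n^3$, use Algorithm~\ref{alg:cut} with $\eps=1/T$. In both cases $T\le\mathrm{poly}(n/\eps)$, so failures contribute negligibly. For $T\le n$, every learner has regret at most $4T$.

Our accounting assigns at least $\Delta\ge f(y)-f^*$ to every round of an improvement routine. Hence the same bounds hold for the regret of the announced guess $y$.
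\end{proof}

\section{Lower Bound on the Regret}

\begin{theorem}\label{thm:lower}
There are absolute constants $c,k_0>0$ such that the following holds for either oracle, all $n\ge k_0$ and all $T$. Every learner has $\Reg_T\ge c\min\{T,\sqrt{nT},n^2\}$ on some convex $1$-Lipschitz function $f\colon\B\to[0,2]$.
\end{theorem}

We use only one property of the oracle. Controlled on $(x,y)$, it applies a unitary $U(f(x),f(y))$, where $U$ is smooth on $\R^2$ and
\begin{equation}\label{eq:U}
\|\partial_1U\|,\ \|\partial_2U\|,\ \|\partial_1\partial_2U\|\le1.
\end{equation}
For comparisons, $U(a,a')$ is the rotation by $\arctan e^{(a-a')/2}$, which satisfies~\eqref{eq:U}. For evaluations, extend the rotation angle smoothly to $\R$ and take $y=x$; this changes the regret by a factor of two. Controls and inverses preserve~\eqref{eq:U}. By deferring measurements, we may assume that the learner is unitary.

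Our starting point is the observation of~\cite{childs,augustino26} that few queries cannot reveal the sign of a determinant. The Haar orthogonal ensemble comes from~\cite{augustino26}. The use of the Cayley operator $\det(\partial)=\det(\partial/\partial Z_{ij})$ comes from~\cite{childs}. For a $k\times k$ matrix, this operator annihilates the acceptance probability of any algorithm with fewer than $k/2$ matrix-vector queries.

Our learner makes far more queries than that. We show that the Cayley operator is still exponentially small if the regret is well below $k^2$. Like the completely bounded polynomial method~\cite{abp}, the proof uses the structure of the algorithm as a product of operators.

\subsection{Hard Instances}
Fix $k$ with $k_0\le k\le n$, and let $m=\lfloor n/k\rfloor$. Take $m$ disjoint blocks $x_1,\ldots,x_m\in\R^{k-1}$ of coordinates of $x$. For orthogonal $k\times k$ matrices $Q_1,\dots,Q_m$, define
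\begin{equation}\label{eq:hard}
\bar x_j=\frac1{2m}\Bigl(\frac1{10\sqrt k},\ \sqrt m\,x_j\Bigr)\in\R^k,\qquad
f(x)=\sum_{j=1}^m\|(I-Q_j)\bar x_j\|.
\end{equation}
This function is convex and $1$-Lipschitz. On $\B$ we have $\sum_j\|\bar x_j\|\le1$, so $0\le f\le2$.

Let $\mathcal O_0$ be the component of the orthogonal group with $\det Q=(-1)^{k-1}$, and let $\mathcal O_1$ be the other one. Give each its normalized Haar measure. Put $\tau=1/(200mk)$.

\begin{lemma}\label{lem:instances}
There are sets $\mathcal G_0\subseteq\mathcal O_0$ and $\mathcal G_1\subseteq\mathcal O_1$, each of measure at least $9/10$, with these properties. If all $Q_j\in\mathcal G_0$, then $f^*=0$. If $Q\in\mathcal G_1$, then $\|(I-Q)\bar x_j\|\ge2\tau$ for all $x$.
\end{lemma}

\begin{proof}
The identity $\det(I-Q)=(-1)^k\det Q\,\det(I-Q)$ shows that every $Q\in\mathcal O_0$ has a fixed unit vector. By conjugation invariance, a random fixed unit vector $v$ of a random $Q$ is uniform on the sphere. So $|v_1|\ge1/(10\sqrt k)$ with probability at least $9/10$. Let $\mathcal G_0$ consist of the matrices that have such a fixed vector. The block $x_j=(v_2,\dots,v_k)/(10\sqrt{km}\,v_1)$ has norm at most $1/\sqrt m$ and makes its term in~\eqref{eq:hard} vanish.

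Let $R=I-2e_1e_1^\top$ and $\mathcal G_1=\{Q:RQ^\top\in\mathcal G_0\}$. If $RQ^\top v=v$, then $(I-Q)^\top v=2v_1e_1$. Hence $\|(I-Q)\bar x_j\|\ge2|v_1|/(20m\sqrt k)\ge2\tau$.
\end{proof}

\subsection{Regret Controls the Cayley Operator}
Fix a block $j$ and the matrices in all other blocks. Replace $Q_j$ by an arbitrary $Z\in\R^{k\times k}$; the learner is still a well-defined circuit. To make it smooth in $Z$, replace the $j$th term of $f$ by
\[
h_Z(x)=\bigl(\|(I-Z)\bar x_j\|^2+\eta^2\bigr)^{1/2}
\]
for some $\eta>0$. None of the bounds below depends on $\eta$. Define
\[
N_Z=\bigl((I-Z)^\top(I-Z)+k^{-4}I\bigr)^{1/2},\qquad w_Z(x)=\|N_Z\bar x_j\|.
\]
Let $W$ be multiplication by $w_Z(x)+w_Z(y)$. Let $\psi_t$ be the state just before query $t$, and put
\[
\Cost(Z)=\sum_{t=1}^T\ip{\psi_t,W\psi_t}.
\]
This is essentially the share of the regret due to block $j$.

The cost is only an expectation. Branches of tiny amplitude may query expensive points and still affect the outcome, as in interaction-free measurement~\cite{kwiat}. The first step of the next proof filters out such branches without disturbing the state much.

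\begin{proposition}\label{prop:cayley}
There is an absolute constant $C$ such that for every $B\ge k$ and every round $t$, some smooth $p\colon\R^{k\times k}\to[0,1]$ satisfies:
\begin{enumerate}
\item[(i)] $p(Z)=0$ if $w_Z\ge2\tau$ everywhere;
\item[(ii)] $p(Z)\ge1-\ip{\psi_t,W\psi_t}/\tau-C(\Cost(Z)/B)^{1/4}$;
\item[(iii)] $|\det(\partial)p(Z)|\le(CB/k)^k/\det N_Z$.
\end{enumerate}
\end{proposition}

\begin{proof}
For $\omega\in\mathbb C$, let $\psi_t^\omega$ be the state obtained when every query is followed by $e^{-i\omega W}$. It is entire in $\omega$. It has norm $1$ for real $\omega$, and norm at most $1$ in the lower half-plane. Define a probability density on $\R$ and a filtered state by
\[
K(\omega)=c_K\,\frac{1-\cos B\omega}{B\omega^2}\,e^{-k\omega^2},\qquad
\bar\psi=\int_\R K(\omega)\psi_t^\omega\,d\omega.
\]
Integrating over $|\omega|\le1/B$ shows that $c_K=O(1)$. Fix a smooth $\chi\colon\R\to[0,1]$ that equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$, with $|\chi'|\le2$. Set
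\[
p(Z)=\bigl\langle\bar\psi,\ \chi(w_Z(x)/\tau)\,\bar\psi\bigr\rangle.
\]
This function is smooth, takes values in $[0,1]$, and satisfies (i).

\emph{Step 1: the filter changes the state little.} The density $K$ is at most a constant times the Poisson kernel $B/(\pi(1+B^2\omega^2))$. The average of $\psi_t^\omega$ against that kernel is $\varphi_t:=\psi_t^{-i/B}$. Therefore
\[
\|\bar\psi-\psi_t\|^2\le\int K(\omega)\|\psi_t^\omega-\psi_t\|^2d\omega=O\bigl(1-\re\ip{\psi_t,\varphi_t}\bigr).
\]
Put $A=I-e^{-W/B}$, which commutes with the query. Round $l$ decreases $\ip{\psi_l,\varphi_l}$ by $\ip{\psi_l,A\varphi_l}$. It decreases $\|\varphi_l\|^2$ by at least $\ip{\varphi_l,A\varphi_l}$, so the latter quantities sum to at most $1$. Since $0\preceq A\preceq W/B$, the Cauchy--Schwarz inequality gives
\[
1-\re\ip{\psi_t,\varphi_t}\le\Bigl(\sum_l\ip{\psi_l,A\psi_l}\Bigr)^{1/2}\le\sqrt{\Cost(Z)/B}.
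\]
Replacing $\bar\psi$ by $\psi_t$ changes $p$ by at most $2\|\bar\psi-\psi_t\|$. Markov's inequality now proves (ii).

\emph{Step 2: an algebra that computes $\det(\partial)$.} Fix a matrix $Z_0$, and write $N=N_{Z_0}$ and $w=w_{Z_0}$. For $v\in\R^k$, let $\mathsf c(v)$ be exterior multiplication by $v$ on $\bigwedge\mathbb C^k$. These operators anticommute, and $\|\mathsf c(v)\|=\|v\|$. Consequently the operators
\[
E_{ab}=\mathsf c(e_a)\otimes\mathsf c(Ne_b)
\]
commute with one another, and any product of $k+1$ of them is zero.

Let $\mathcal D=\sum_{a,b}E_{ab}\,\partial/\partial Z_{ab}$. For $s>0$ and a smooth operator-valued function $M(Z)$, put $M^\sharp=(e^{s\mathcal D}M)(Z_0)$. This is the finite Taylor expansion of $M(Z_0+sE)$, where the $E_{ab}$ act on a separate tensor factor. So $M\mapsto M^\sharp$ respects products and compositions. Anticommutation gives
\[
\mathcal D^k/k!=\det N\cdot\bigl(\mathsf c(e_1)\cdots\mathsf c(e_k)\bigr)^{\otimes2}\det(\partial).
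\]
Taking the matrix element from degree $0$ to degree $k$ in both exterior factors, we obtain
\begin{equation}\label{eq:top}
s^k\det N\cdot\|\det(\partial)M(Z_0)\|\le\|M^\sharp\|.
\end{equation}

For fixed $x$, the number $h_Z(x)$ is a smooth $1$-Lipschitz function of the vector $Z\bar x_j$. Each application of $\mathcal D$ to it produces a factor $\mathsf c(N\bar x_j)$, whose square is zero. Hence, for some $v$ with $\|v\|\le1$,
\[
h(x)^\sharp=h_{Z_0}(x)+\nu_x,\qquad \nu_x=s\,\mathsf c(v)\otimes\mathsf c(N\bar x_j),\qquad \nu_x^2=0,\qquad\|\nu_x\|\le sw(x).
\]
The same holds with $w_Z(x)$ in place of $h_Z(x)$. At a fixed query pair $(x,y)$ we thus have
\[
U^\sharp=U+\partial_1U\,\nu_x+\partial_2U\,\nu_y+\partial_1\partial_2U\,\nu_x\nu_y.
\]
By~\eqref{eq:U}, its norm is at most $(1+sw(x))(1+sw(y))\le e^{sW}$. In the same way, $\|(e^{-i\omega W})^\sharp\|\le e^{(\operatorname{Im}\omega+s|\omega|)W}$. It follows that
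\begin{equation}\label{eq:contraction}
\|(e^{-i\omega W}U)^\sharp\|\le1\qquad\text{whenever }\operatorname{Im}\omega\le-s(1+|\omega|).
\end{equation}
The same bound holds with $e^{-i\omega W}U$ replaced by its adjoint. Finally, $\|\chi(w_Z(x)/\tau)^\sharp\|\le1+4s$, because $\chi'(w/\tau)$ vanishes for $w>2\tau$.

\emph{Step 3: shifting the contour.} Let $\zeta=k/B\le1$. By Cauchy's theorem, the integral defining $\bar\psi$ may be taken along the line $\omega=u-i\zeta$, $u\in\R$. On this line,
\begin{equation}\label{eq:kernel}
\int|K(\omega)|(1+|\omega|)^k\,du\le2c_Ke^{2k}\int\frac{(2+|u|)^ke^{-ku^2}}{B(u^2+\zeta^2)}\,du\le e^{O(k)}.
\end{equation}
For $\omega,\omega'$ on the line, choose $s=\zeta/((1+|\omega|)(1+|\omega'|))$. The quantity $\ip{\psi_t^{\omega'},\chi\psi_t^\omega}$ is a matrix element of a product. Its factors are unitaries independent of $Z$, modified queries, their adjoints, and one copy of $\chi$. By~\eqref{eq:top} and~\eqref{eq:contraction},
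\[
\bigl|\det(\partial)\ip{\psi_t^{\omega'},\chi\psi_t^\omega}\bigr|\le\frac{5(1+|\omega|)^k(1+|\omega'|)^k}{\zeta^k\det N}
\]
at $Z_0$. Integrating in $\omega$ and $\omega'$ and using~\eqref{eq:kernel} proves (iii).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}
The last ingredient relates the sign of the determinant to the Cayley operator. It is proved in Appendix~\ref{app:haar}.

\begin{lemma}\label{lem:haar}
Let $Q$ be a Haar orthogonal $k\times k$ matrix. Let $Z$ be the upper left $k\times k$ block of a Haar orthogonal $(k+2)\times(k+2)$ matrix. Then:
\begin{enumerate}
\item[(a)] $\E[\det Q\cdot p(Q)]=\frac1{k!}\E[\det(\partial)p(Z)]$ for every smooth $p$;
\item[(b)] $\E[1/\det N_Z]\le k^4$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Every round has nonnegative regret, so by ignoring later rounds we may assume $T\le n^3/4$. Choose $k=\max\{k_0,\lceil\sqrt{2T/n}\,\rceil\}$. Then $k\le n$ and $mk^3\ge nk^2/2\ge T$. In particular $T\tau\le k^2$.

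We claim that for a small absolute constant $\delta$ and a large enough $k_0$,
\begin{equation}\label{eq:claim}
\E_{Q\in\mathcal G_0}\Cost(Q)\ge\delta T\tau
\end{equation}
for every block and every choice of the other matrices. Suppose not. Then some round $t$ has $\E_{\mathcal G_0}\ip{\psi_t,W\psi_t}\le\delta\tau$. Apply Proposition~\ref{prop:cayley} to this round with $B=\sqrt\delta\,k^2$, which is at least $k$ when $k_0\ge\delta^{-1/2}$. By (ii) and Jensen's inequality,
\[
\E_{\mathcal G_0}p\ge1-\delta-C\delta^{1/8}\ge0.9
\]
for small $\delta$. Hence $\E_{\mathcal O_0}p\ge0.81$. By (i) and Lemma~\ref{lem:instances}, $\E_{\mathcal O_1}p\le0.1$. Combining these with (iii) and Lemma~\ref{lem:haar},
\[
\frac13\le\bigl|\E[\det Q\cdot p(Q)]\bigr|\le\frac{k^4}{k!}\Bigl(\frac{CB}k\Bigr)^k\le k^4\bigl(eC\sqrt\delta\bigr)^k.
\]
This is false when $eC\sqrt\delta\le1/2$ and $k_0$ is large. So~\eqref{eq:claim} holds. As $\eta\to0$ the oracle converges in operator norm, so it also holds for the original function~\eqref{eq:hard}.

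Now draw $Q_1,\dots,Q_m$ independently from $\mathcal G_0$, so that $f^*=0$. The weights $w_{Q_j}(x)$ of the $m$ blocks sum to at most $f(x)+k^{-2}$. Summing~\eqref{eq:claim} over the blocks gives
\[
\E\Reg_T\ge m\delta T\tau-\frac{2T}{k^2}=\frac{\delta T}{200k}-\frac{2T}{k^2}.
\]
For $k_0\ge800/\delta$, this is $\Omega(T/k)=\Omega(\min\{T,\sqrt{nT}\})$.
\end{proof}

\section{Conclusions}
The minimax regret of convex optimization with stochastic quantum comparisons, or with stochastic quantum evaluations, is $\min\{T,\sqrt{nT},n^2\}$ up to polylogarithmic factors. For $n\le T\le n^3$ it is attained by letting the feedback accumulate coherently in the momentum of a wave packet. For longer horizons it is attained by learning the local geometry from gradients and Hessian samples. One family of sums of norms gives the lower bound in all three regimes.

Several questions remain open. First, we have not determined the query complexity of Problem~\ref{prob:opt}. There, a query far from the minimizer carries no extra charge, so our lower bound does not show that the algorithms are optimal. Second, our bounds leave open the exact power of $\log T$ at long horizons. Third, we have counted only rounds and regret, and the gate complexity needed for optimal regret is unknown.

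\appendix
\section{Auxiliary Results for the Lower Bound}\label{app:haar}

Part (a) of Lemma~\ref{lem:haar} is a form of a classical identity for matrix Bessel functions~\cite{herz}. Part (b) uses the reflection decomposition of Haar measure, as in~\cite{bhny}. We include both proofs.

\subsection{Proof of Lemma~\ref{lem:haar}(a)}
Both sides are compactly supported distributions applied to $p$. It therefore suffices to take $p(Z)=e^{\ip{\Pi,Z}}$, where $\Pi\in\R^{k\times k}$ and the inner product is the Frobenius one. Put
\[
\Phi(\Pi)=\E[\det Q\,e^{\ip{\Pi,Q}}],\qquad\Psi(\Pi)=\E e^{\ip{\Pi,Z}},\qquad
G(\Pi)=\det\Pi\,\bigl(k!\,\Phi(\Pi)-\det\Pi\,\Psi(\Pi)\bigr).
\]
Since $\det(\partial)p=\det\Pi\cdot p$, and invertible matrices are dense, it is enough to show $G=0$. For orthogonal $O$ we have $\Phi(\Pi O)=\det O\,\Phi(\Pi)$ and $\Psi(\Pi O)=\Psi(\Pi)$. So $G(\Pi)$ depends only on $\Pi\Pi^\top$.

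Write a standard Gaussian $k\times k$ matrix in polar form $X=QM$, where $Q$ is Haar and independent of $M$. Shifting the Gaussian mean gives $\E[\det X\,e^{\ip{\Pi,X}}]=\det\Pi\,e^{\|\Pi\|_F^2/2}$. That is,
\[
\E[\det M\,\Phi(\Pi M)]=\det\Pi\,e^{\|\Pi\|_F^2/2}.
\]
Next take the polar form of a standard Gaussian $(k+2)\times k$ matrix, with positive factor $M'$. Its top $k$ rows are distributed as $ZM'$, with $Z$ independent of $M'$. Hence $\E\Psi(\Pi M')=e^{\|\Pi\|_F^2/2}$.

By the Wishart density formula and $\E(\det X)^2=k!$, the law of $M'$ has density $(\det M)^2/k!$ relative to the law of $M$. Thus
\[
\E[(\det M)^2\,\Psi(\Pi M)]=k!\,e^{\|\Pi\|_F^2/2}.
\]
The two displayed identities give $\E G(\Pi M)=0$ for all $\Pi$.

The matrix $\Pi M^2\Pi^\top$ is Wishart with $k$ degrees of freedom and arbitrary scale matrix $\Pi\Pi^\top$. So the function $A\mapsto G(A^{1/2})(\det A)^{-1/2}$ on positive definite matrices has vanishing Laplace transform. The transform converges because $G(\Pi)$ grows at most exponentially in $\|\Pi\|$. Uniqueness of the Laplace transform and continuity give $G=0$. \qed

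\subsection{Proof of Lemma~\ref{lem:haar}(b)}
Write a Haar orthogonal $d\times d$ matrix as
\[
V=\begin{pmatrix}a&b^\top\\c&A\end{pmatrix},
\]
where $a$ is a scalar. Multiply $V$ on the left by the reflection that sends its first column to $e_1$. The result is $1\oplus V'$ with $V'=A+cb^\top/(1-a)$. The matrix $V'$ is Haar orthogonal and independent of the first column of $V$. For upper left blocks, the Schur complement formula gives
\[
\det(I-V_{[l]})=(1-a)\det(I-V'_{[l-1]}).
\]
By induction, $\det(I-Z)$ is distributed as $\prod_{d=3}^{k+2}(1-a_d)$. Here the $a_d$ are independent, and $a_d$ is a coordinate of a uniform unit vector in $\R^d$.

The variable $(1-a_d)/2$ has law $\mathrm{Beta}(\frac{d-1}2,\frac{d-1}2)$. For $d\ge4$ this gives $\E(1-a_d)^{-1}=\frac{d-2}{d-3}$, and these ratios have product $k$. For $d=3$ the variable $1-a_3$ is uniform on $[0,2]$, so $\E(1-a_3)^{-1+1/k}\le k$. By independence and Jensen's inequality,
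\[
\E|\det(I-Z)|^{-1+1/k}\le k^2.
\]
Finally,
\[
\det N_Z\ge\max\{|\det(I-Z)|,\,k^{-2k}\}\ge k^{-2}|\det(I-Z)|^{1-1/k},
\]
and so $\E[1/\det N_Z]\le k^4$. \qed

\end{document}
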